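\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{Def}{Definition}[section]
\newcommand{\re}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\def \qed {\hfill \vrule height6pt width 6pt depth 0pt}
\begin{document}

\title{On leaving the core: stability under repeated majority voting with an even number of voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a sequence of majority dominations which starts very near a core point can end far from it. The number of voters is even and at least four, and pay-offs are real-analytic with negative definite Hessians. The core point is interior, is nobody's ideal point, and satisfies a transversality condition. We call it stable if all sequences starting close enough to it stay close. With three or more issues, it is stable if and only if some analytic function with a non-degenerate minimum there decreases at every nearby domination. Except with four voters and two issues, stability fails for generic Hessians. With four voters and two issues, the answer depends on a number $\kappa$ computed from the gradients and Hessians: outside a null set of values of $\kappa$, the core point is stable exactly when $0<\kappa<1$. The barriers are typically Kolmogorov--Arnold--Moser invariant curves, and they can coexist with majority cycles arbitrarily near the core. In a nearly Euclidean example, adding one issue on which all the voters agree destroys stability.
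\end{abstract}

{\em Keywords:} Spatial Voting Situations; Core; Agenda Control; Stability; Invariant Curves.

\newpage

\section{Introduction}

No majority wants to leave a policy in the core. A policy very near the core can usually be defeated, however, and so can the policy which defeats it. The definition of the core does not say how far such a sequence of votes can go.

Bhattacharya and Ciardiello (2026) study the way in. They consider an even number of Euclidean voters, with no three ideal points collinear and a single interior core point which is nobody's ideal point. They show that this point is accessible from every other policy by finitely many majority dominations. Their argument pairs off the voters and reflects a policy alternately in the lines joining two of the pairs. In the plane the product of these reflections is a rotation, which carries the policy around the core.

This paper is about the way out. Suppose that the core policy is implemented with an arbitrarily small error. Can an agenda setter, facing sincere voters, turn that error into a large change of policy? If not, we call the core point {\em stable}. With Euclidean preferences every domination reduces the distance to the core, so stability is immediate. We allow any real-analytic pay-offs with negative definite Hessians, at a core point which is {\em regular} in the sense of Section 2. The reflections survive, but they become non-linear, and their product need not preserve any distance.

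We find that four voters and two issues form a case apart. In all other cases, stability forces an algebraic relation among the Hessians, and so it fails generically (Proposition 1). With three or more issues, it holds if and only if there is a {\em potential}, an analytic substitute for the squared distance to the core (Proposition 2). In particular, majority cycles cannot then accumulate at a stable core point.

With four voters and two issues there is a number $\kappa$ which, for Euclidean voters, is the squared cosine of the angle between the two lines. Outside a null set of values of $\kappa$, stability is equivalent to $0<\kappa<1$. It also holds on an open and dense subset of the situations with $0<\kappa<1$ (Proposition 3). No potential is needed: the agenda setter is confined by the invariant curves of Kolmogorov--Arnold--Moser (KAM) theory. We give nearly Euclidean examples in which a stable core point is a limit of majority cycles. In these examples, a third issue on which everybody agrees makes the core point unstable (Proposition 4).

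Related questions have a long history. Davis et al.\ (1972) and Grandmont (1978) obtain well-behaved majority relations from a structure shared by all the preferences. McKelvey (1976) shows that, in the absence of an equilibrium, Euclidean voters can be led from any policy to any other. McKelvey (1979), Cohen (1979) and Cohen and Matthews (1980) treat more general preferences and find that a barrier to the agenda setter requires stringent symmetries. Schofield (1978) studies cycling along continuous paths. Our proof of Proposition 2 borrows from this literature the idea of examining the boundary of the reachable set. Proposition 3 shows that with four voters and two issues such barriers exist at every small scale, for an open set of preferences. Feld et al.\ (1989) also find limits to agenda control, for Euclidean voters, but their bound grows with the number of votes unless the yolk is a point. We know of no earlier criterion for the stability studied here with general smooth preferences, and of no earlier use of invariant curve theorems for it.

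Section 2 sets up the model. Section 3 states and proves the results. Section 4 records what remains open.

\section{Definitions, notation and the basic ideas}

The policy set $Z\subset\re^k$, $k\geq 2$, is compact and convex. There are $2n$ voters, $n\geq 2$. Each pay-off function is real-analytic on a neighbourhood of $Z$ and has a negative definite Hessian at every point of $Z$. This covers Euclidean preferences and all preferences with concentric, similar ellipsoids as indifference surfaces.

\begin{Def}[Domination, core, accessibility]
We write $x\succ y$ if at least $n+1$ voters strictly prefer $x$ to $y$. The core consists of the $y\in Z$ for which no $x\in Z$ has $x\succ y$. We denote by $A(y)$ the set of policies accessible from $y$, that is, the last terms $y_m$ of the chains $y_m\succ\cdots\succ y_1\succ y$ in $Z$, $m\geq1$. A chain with $y_m=y$ is a majority cycle.
\end{Def}

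Fix a core point $x_0\in int(Z)$ which is nobody's ideal point, and take it as the origin. The voters then fall into pairs $(i,i')$, $i=1,\ldots,n$, whose gradients at $x_0$ point in opposite directions (Plott, 1967; Duggan, 2018). After positive affine changes of the pay-offs,
$$u_i(0)=u_{i'}(0)=0,\qquad du_i(0)=-du_{i'}(0)=:\ell_i\neq0,$$
and $u_i+u_{i'}=-Q_i+O(|x|^3)$ for a positive definite quadratic form $Q_i$.

Let $H_i=\ker\ell_i$, and let $L_i$ be the line which is $Q_i$-orthogonal to $H_i$. This is the tangent at $x_0$ to the pair's contract curve. Let $c_i\in L_i$ satisfy $\ell_i(c_i)=1$.

Throughout, we assume that $x_0$ is {\em regular}: the hyperplanes $H_1,\ldots,H_n$ are distinct, and so are the lines $L_1,\ldots,L_n$. For Euclidean voters, $L_i$ passes through the ideal points of $i$ and $i'$, and regularity holds whenever no three ideal points are collinear.

\begin{Def}[Stability]
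The point $x_0$ is stable if for every neighbourhood $U$ of $x_0$ there is a neighbourhood $W$ of $x_0$ such that $A(y)\subset U$ for all $y\in W$.
\end{Def}

\begin{Def}[Potential]
A potential is a real-analytic function $V$, defined near $x_0$ and having a non-degenerate minimum there, such that $V(x)<V(y)$ whenever $x\succ y$ and both points are close enough to $x_0$.
\end{Def}

Call $B\subset Z$ a {\em trap} if $y\in B$ and $x\succ y$ imply $x\in B$. The relation $\succ$ is open, so the closure of a trap is a trap. Hence {\em $x_0$ is stable if and only if it has arbitrarily small neighbourhoods which are closed traps.}

Next we describe the non-linear reflections. Fix a pair $i$ and use $t=u_i$ as one coordinate. On the hypersurface $t=0$, the function $u_{i'}$ has a non-degenerate maximum at the origin. The Morse lemma with parameters gives analytic coordinates $(t,w)\in\re\times\re^{k-1}$, centred at $x_0$, in which
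\begin{equation}\label{chart}
u_i=t,\qquad u_{i'}=\phi_i(t)-|w|^2,\qquad \phi_i(0)=0,\quad \phi_i'(0)=-1.
\end{equation}
We call this the {\em chart of pair $i$}. We take its range to be the product of an interval and a ball, small enough that $\phi_i'\leq-1/2$. For $y=(t,w)$ put
$$S_i(y)=\{(t,w'):|w'|=|w|\}.$$
These are the nearby policies which both members of the pair regard as indifferent to $y$.

Adding the two pay-offs in (\ref{chart}) gives $Q_i(x)=|dw(0)x|^2-\frac12\phi_i''(0)\ell_i(x)^2$, so $L_i=\ker dw(0)$. Consider the maps $(t,w)\mapsto(t,Ow)$ with $O$ orthogonal. Their derivatives at $x_0$ form the group $G_i$ of all linear maps which fix $c_i$ and preserve $Q_i$. In particular, the involution $\sigma_i(t,w)=(t,-w)$ has derivative
$$R_ix=2\ell_i(x)c_i-x.$$
When $k=2$ we have $S_i(y)=\{y,\sigma_i(y)\}$. For Euclidean voters, $\sigma_i$ is the reflection used by Bhattacharya and Ciardiello (2026); see also Miller et al.\ (1989).

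Finally, when $n=k=2$ we put
$$T=\sigma_2\circ\sigma_1,\qquad \kappa=\ell_1(c_2)\,\ell_2(c_1).$$
The number $\kappa$ does not depend on the normalization of the pay-offs. Elliptical preferences already give every value other than $1$. Indeed, the pay-offs $-(x_1\mp1)^2-(x_2-ax_1)^2$ and $-(x_2\mp1)^2-(x_1-bx_2)^2$ have $\kappa=ab$, and the origin is regular if $ab\neq1$.

\section{The results and their proofs}

Two results describe the Euclidean case. The first is essentially due to Davis et al.\ (1972).

{\bf Proposition $0$} {\em With Euclidean preferences, $x\succ y$ implies $|x-x_0|<|y-x_0|$. Hence $x_0$ is stable.}

The second is due to Bhattacharya and Ciardiello (2026).

{\bf Proposition $0'$} {\em Suppose that preferences are Euclidean, that the ideal points are distinct with no three collinear, and that the core is $\{x_0\}$. Then $x_0\in A(y)$ for every $y\neq x_0$.}

Under the assumptions of Section 2, we prove the following.

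{\bf Proposition 1} {\em Let $(n,k)\neq(2,2)$. If $x_0$ is stable, there are a positive definite quadratic form $Q$ and numbers $a_i,b_i$ such that
\begin{equation}\label{common}
Q_i=a_iQ+b_i\ell_i^2\qquad(i=1,\ldots,n).
\end{equation}
For given gradients, the tuples $(Q_1,\ldots,Q_n)$ of this kind form a nowhere dense set of measure zero.}

{\bf Proposition 2} {\em Let $k\geq3$. Then $x_0$ is stable if and only if there is a potential.}

Call an angle $\theta$ {\em Diophantine} if there are $c,\tau>0$ such that $|e^{2\ii j\theta}-1|\geq cj^{-\tau}$ for all integers $j\geq1$. Almost every angle is Diophantine.

{\bf Proposition 3} {\em Let $n=k=2$.

$(i)$ If $\kappa<0$ or $\kappa>1$, then $x_0$ is not stable.

$(ii)$ If $\kappa=\cos^2\theta$ with $\theta\in(0,\pi/2)$ Diophantine, then $x_0$ is stable. Thus, outside a null set of values of $\kappa$ which does not depend on the pay-offs, $x_0$ is stable if and only if $0<\kappa<1$.

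$(iii)$ Among the pay-off profiles for which $x_0$ is a regular core point with $0<\kappa<1$, there is a subset, open and dense in the $C^4$ topology, on which $x_0$ is stable.

In $(ii)$, and on the subset in $(iii)$, there is an inner product norm such that $\sup_{x\in A(y)}\|x\|\leq(1+o(1))\|y\|$ as $y\to x_0=0$.}

The last result shows that Proposition 2 fails in the plane and that some values in $(0,1)$ must be excluded in Proposition 3$(ii)$. Let $Z\subset\re^2$ contain the unit disc, let $0<\theta<\pi/2$, and put $p=(\cos\theta,\sin\theta)$. Consider
\begin{equation}\label{example}
u_1,u_{1'}=-(x_1\mp1)^2-(x_2-\varepsilon x_1^2)^2,\qquad u_2,u_{2'}=-|x\mp p|^2.
\end{equation}
For $\varepsilon=0$ these voters are Euclidean. For small $\varepsilon$ the Hessians remain negative definite on $Z$. The origin maximizes each pair's total pay-off, so it is in the core. It is regular, with $\kappa=\cos^2\theta$.

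{\bf Proposition 4} {\em Take the pay-offs (\ref{example}) with $\varepsilon\neq0$ small.

$(i)$ If $\kappa\notin\{1/4,3/8,1/2\}$, then $x_0$ is stable, and every neighbourhood of $x_0$ contains a majority cycle.

$(ii)$ For the same $\kappa$, replace $Z$ by $Z\times[-1,1]$ and subtract $x_3^2$ from every pay-off. Then the origin is still a regular core point, but it is not stable.

$(iii)$ If $\theta=\pi/3$, then $x_0$ is not stable in the original two-issue situation.}

We need three Lemmata and two Facts.

{\bf Lemma 1} {\em If $x\succ y$, then both members of some pair strictly prefer $x$ to $y$. Moreover $|x|\leq C_0|y|$, for a constant $C_0$ independent of $x$ and $y$.}

{\bf Proof.} Any $n+1$ voters include a pair. The function $-(u_i+u_{i'})$ vanishes with its gradient at $0$, and its Hessian is positive definite on the compact convex set $Z$. So it lies between two positive multiples of $|x|^2$. For the pair in question it is smaller at $x$ than at $y$. \qed

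{\bf Lemma 2} {\em There is a neighbourhood $U_0$ of $x_0$ such that every closed trap containing a point $y\in U_0$ contains $S_i(y)$ for all $i$.}

{\bf Proof.} Work in the chart of pair $i$. For $j\neq i$, the linear form $m_j=\partial_wu_j(0)=-\partial_wu_{j'}(0)$ is non-zero, since $H_j\neq H_i$. Take $\eta>0$, to be specified below. Shrink the chart until $\partial_wu_j$ and $-\partial_wu_{j'}$ are everywhere within $\eta$ of $m_j$.

Let $B$ be a closed trap and $y=(t,w)\in B$. We may assume $w\neq0$. Let $x=(t,w')\in S_i(y)$, and suppose first that
\begin{equation}\label{transverse}
|m_j(w'-w)|>\eta|w'-w|\qquad\text{for all }j\neq i.
\end{equation}
By the mean value theorem, one member of each pair $j\neq i$ strictly prefers $x$ to $y$. For small $\delta>0$, these $n-1$ voters also prefer $x_\delta=(t+\delta^2,(1-\delta)w')$ to $y$. By (\ref{chart}), so do $i$ and $i'$. Thus $x_\delta\succ y$, and letting $\delta\to0$ gives $x\in B$.

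Case 1: $k=2$. Choose $\eta<\min_j|m_j|$. Then (\ref{transverse}) holds for $w'=-w$.

Case 2: $k\geq3$. For $e$ uniformly distributed on the unit sphere of $\re^{k-1}$, the distribution of $m_j(e)$ has no atoms. Choose $\eta$ so that each set $\{e:|m_j(e)-s|\leq2\eta\}$, $s\in\re$, has probability less than $1/(2n)$. Given unit vectors $e_0,e_1$, some unit vector $e$ then satisfies
$$|m_j(e-e_0)|>2\eta\quad\text{and}\quad|m_j(e-e_1)|>2\eta\qquad\text{for all }j\neq i.$$
Unit vectors are at most $2$ apart. So any point of $S_i(y)$ can be reached from $y$ by two moves satisfying (\ref{transverse}). \qed

The next Lemma goes in the other direction. It lets us build traps from the sets $S_i(y)$.

{\bf Lemma 3} {\em Fix analytic coordinates $\zeta$ centred at $x_0$ and constants $c,C>0$. There is a neighbourhood $U_1$ of $x_0$ with the following property. Let $F$ be any $C^1$ function on the domain of $\zeta$ which is $C^2$ away from $x_0$ and satisfies there, in these coordinates,
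$$D^2F\geq c\,\mathrm{Id},\qquad|\nabla F|\leq C|\zeta|.$$
If $y\in U_1$ and $x\succ y$, then $F(x)<\max_{S_i(y)}F$ for some $i$.}

{\bf Proof.} By Lemma 1, both members of some pair $i$ prefer $x$ to $y$, and $x$ lies in the chart of that pair if $U_1$ is small. Write $y=(t,w)$, $r=|w|$ and $x=(t',s_0e)$, with $|e|=1$ and $s_0\geq0$. By (\ref{chart}),
$$t'>t,\qquad s_0^2<r^2+\phi_i(t')-\phi_i(t)\leq r^2-(t'-t)/2.$$
Hence $s_0<r$ and $t'=t+a(r^2-s_0^2)$ for some $a\in(0,2)$. So $x$ is an inner point of the arc
$$s\mapsto\big(t+a(r^2-s^2),\,se\big),\qquad -r\leq s\leq r,$$
whose two ends lie in $S_i(y)$.

Let $\gamma(s)$ be this arc in the coordinates $\zeta$. Then $|\gamma'|\geq1/C_1$, $|\gamma''|\leq C_1$ and $|\gamma|\leq C_1|y|$, where $C_1$ depends only on the coordinate systems. Except at the one value of $s$, if any, where $\gamma(s)=0$,
$$(F\circ\gamma)''\geq c/C_1^2-CC_1^2|y|.$$
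This is positive if $U_1$ is small. The $C^1$ function $F\circ\gamma$ is then strictly convex, and the claim follows. \qed

The first Fact is the small twist theorem for reversible maps. We state the estimate of the curve in the $C^2$ norm, which follows from the usual estimate on a complex strip by Cauchy's inequalities.

{\bf Fact 1} {\em Fix $\alpha\in\re$, $a<b$, $\eta>0$ and a complex neighbourhood $\mathcal D$ of the annulus $(\re/2\pi\mathbb Z)\times[a,b]$. There is $\eta'>0$ such that the following holds whenever $0<|\delta|<1$. Let
$$M(\vartheta,I)=\big(\vartheta+\alpha+\delta I+f(\vartheta,I),\ I+g(\vartheta,I)\big),$$
where $f,g$ are holomorphic on $\mathcal D$, real at real points, and satisfy $|f|+|g|\leq\eta'|\delta|$. Suppose that $MJM=J$, where $J(\vartheta,I)=(-\vartheta,I)$. Then $M$ has an invariant curve
$$\xi\mapsto\big(\xi+v_1(\xi),\ I_0+v_2(\xi)\big),\qquad I_0\in[a,b],$$
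where $v_1,v_2$ are analytic, $2\pi$-periodic and of $C^2$ norm less than $\eta$. On this curve $M$ acts by $\xi\mapsto\xi+\alpha+\delta I_0$, and $(\alpha+\delta I_0)/2\pi$ is irrational.}

{\bf Proof.} See Sevryuk (1986), who develops work of Moser (1973); see also Liu (2005). \qed

{\bf Fact 2} {\em Let a holomorphic map germ of $(\mathbb C^2,0)$ have linear part $\mathrm{diag}(e^{2\ii\theta},e^{-2\ii\theta})$, with $\theta$ Diophantine. If it is formally conjugate to its linear part, then it is conjugate to it by a holomorphic change of coordinates tangent to the identity.}

{\bf Proof.} This is a special case of a theorem of R\"ussmann (2002); see also Raissy (2009, Theorem 1.4). \qed

{\bf Proof of Proposition 1 and of Proposition 3$(i)$}

Suppose that $x_0$ is stable. Let $\mathcal G$ be the group generated by $G_1,\ldots,G_n$.

{\em Step 1: eigenvalues.} Each $g\in\mathcal G$ is the derivative at $x_0$ of a finite composition $\tilde g$ of maps $(t,w)\mapsto(t,Ow)$, taken in the charts of the various pairs. By Lemma 2, $\tilde g$ maps every sufficiently small closed trap around $x_0$ into itself. Thus $x_0$ is a Lyapunov stable fixed point of $\tilde g$. By the principle of linearized instability, $g$ has no eigenvalue of modulus greater than $1$. Hence
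\begin{equation}\label{trace}
|\mathrm{tr}\,g|\leq k\qquad(g\in\mathcal G).
\end{equation}
For $n=k=2$ we have $\mathrm{tr}(R_2R_1)=4\kappa-2$, so $0\leq\kappa\leq1$. This proves Proposition 3$(i)$. From now on let $(n,k)\neq(2,2)$.

{\em Step 2: $\mathcal G$ is bounded.} The only proper non-zero subspaces invariant under $G_i$ are $L_i$ and $H_i$. By regularity, a subspace equals $L_i$ for at most one $i$, and $H_i$ for at most one $i$. A proper non-zero $\mathcal G$-invariant subspace would therefore force $n=2$ and would be both a line and a hyperplane, which gives $k=2$. So $\mathcal G$ is irreducible.

We now use Burnside's trace argument. The linear span of $\mathcal G$ contains $(\mathrm{Id}+R_1)/2$, which is the map $x\mapsto\ell_1(x)c_1$. Hence it contains $x\mapsto\ell_1(hx)\,gc_1$ for all $g,h\in\mathcal G$. By irreducibility, the vectors $gc_1$ span $\re^k$ and the forms $\ell_1\circ h$ span its dual. So $\mathcal G$ contains a basis $g_1,\ldots,g_{k^2}$ of the space of all matrices. The functions $g\mapsto\mathrm{tr}(gg_j)$ are linear coordinates on that space, and by (\ref{trace}) they are bounded on $\mathcal G$.

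{\em Step 3: the common form.} The closure of $\mathcal G$ is a compact group. Averaging over it gives a $\mathcal G$-invariant positive definite form $Q$. Invariance under $G_i$ makes $L_i$ and $H_i$ orthogonal for $Q$, and makes $Q$ proportional to $Q_i$ on $H_i$. This gives (\ref{common}).

Put $d=k(k+1)/2$. The tuples satisfying (\ref{common}) form a semialgebraic set of dimension at most $d-1+2n$, in a space of dimension $nd$. Its codimension is at least $(n-1)(d-2)-1$, which is positive when $(n,k)\neq(2,2)$. \qed

{\bf Proof of Proposition 2}

If $V$ is a potential, Lemma 1 shows that its small sublevel sets around $x_0$ are traps. So $x_0$ is stable.

Conversely, suppose that $x_0$ is stable. Let $\langle\cdot,\cdot\rangle$ be the $\mathcal G$-invariant inner product just constructed. Then $\ell_i$ is a positive multiple of $\langle c_i,\cdot\rangle$.

A {\em rotation field} of pair $i$ is a vector field $\dot t=0$, $\dot w=\Omega w$ in the chart of that pair, with $\Omega$ skew-symmetric. Its flow moves each point $y$ within $S_i(y)$. The linear parts of these fields form the Lie algebra of $G_i$, which consists of the skew-adjoint maps that annihilate $c_i$. Let $\mathcal X$ be the Lie algebra generated by the rotation fields of all the pairs, on a fixed small ball around $x_0$.

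From now on $(t,w)$ is the chart of pair $1$, and $q=|w|^2$. We write $Xf$ for the derivative of $f$ along $X$.

{\em Step 1: an identity.} We claim that for all $X,X'\in\mathcal X$,
\begin{equation}\label{delta}
\Delta:=(Xt)(X'q)-(Xq)(X't)\equiv0.
\end{equation}
Let $B$ be a small closed trap which is a neighbourhood of $x_0$, and let $x\in bd(B)$. Suppose that $\Delta(x)\neq0$. Then $dq\neq0$ at $x$, so $w\neq0$, and the rotation fields of pair $1$ span $\ker dt\cap\ker dq$ at $x$. Together with $X$ and $X'$ they span $\re^k$.

By the Chow--Rashevskii theorem (Chow, 1939), if a family of vector fields and their iterated brackets span the tangent space at $x$, then following their flows forwards and backwards from $x$ reaches a whole neighbourhood of $x$. By Lemma 2, the flows of the rotation fields do not leave $B$. This contradicts $x\in bd(B)$.

So $\Delta$ vanishes on $bd(B)$. Every ray from $x_0$ meets $bd(B)$, and $B$ can be taken arbitrarily small. On each ray, therefore, the zeros of the analytic function $\Delta$ accumulate at $x_0$. This proves (\ref{delta}).

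{\em Step 2: a division.} Since $k\geq3$ and $L_1\neq L_2$, there is a skew-adjoint map $E$ with $Ec_2=0$ and $v:=Ec_1\neq0$. Since $v\perp c_1$, there is also a skew-adjoint $E'$ with $E'c_1=0$ and $E'v\neq0$. Let $X$ and $Y_0$ be the rotation fields of pairs $2$ and $1$ with linear parts $E$ and $E'$. Put $X'=[Y_0,X]$.

Up to non-zero factors, the linear parts of $Xt$ and of $X't=Y_0(Xt)$ are $\langle v,\cdot\rangle$ and $\langle E'v,\cdot\rangle$. They are independent because $E'v\perp v$. Thus $Xt$ and $X't$ belong to a system of local analytic coordinates. By (\ref{delta}), $Xq$ vanishes on the hypersurface $Xt=0$. Hence
$$Xq=g\cdot Xt$$
for a function $g$ analytic near $x_0$. As $Xq=O(|x|^2)$, we have $g(0)=0$.

Applying (\ref{delta}) to $X$ and an arbitrary member of $\mathcal X$ now shows that the form
$$\omega=dq-g\,dt$$
annihilates all of $\mathcal X$. If $Y$ is any rotation field of pair $1$, then $Yt=Yq=0$, and so
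$$0=\omega([Y,X])=Y(g\cdot Xt)-g\cdot Y(Xt)=(Yg)(Xt).$$
Thus $Yg=0$. Since $k-1\geq2$, the function $g$ depends only on $t$ and $|w|$. For a unit vector $e$, the function $g(t,se)$ is analytic and even in $s$. Therefore $g=\hat g(t,q)$, with $\hat g$ analytic near $(0,0)\in\re^2$.

{\em Step 3: the potential.} Let $\Phi(t,q)$ be the value at time $0$ of the solution of $dq/dt=\hat g(t,q)$ through $(t,q)$. Then $\Phi$ is analytic, $\Phi(0,q)=q$, and $\Phi_t+\hat g\,\Phi_q=0$. Put $V=\Phi(t,|w|^2)$.

Since $dV=\Phi_q\,\omega$, every rotation field annihilates $V$. Since $k\geq3$, the flows of the rotation fields of pair $i$ are transitive on $S_i(y)$. So $V$ is constant on $S_i(y)$ for every $i$ and every $y$ near $x_0$.

Because $\hat g(0,0)=0$, we have $V=|w|^2+bt^2+O(|x|^3)$ for some $b$. Write the quadratic part as $\langle Px,x\rangle$, with $P$ self-adjoint. It is invariant under the rotations fixing $c_1$ and under those fixing $c_2$. Hence $P$ acts as a scalar on $H_1$ and as a scalar on $H_2$, and the first scalar is positive. As $H_1\cap H_2\neq\{0\}$ and $H_1+H_2=\re^k$, the map $P$ is a positive multiple of the identity.

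So $V$ has a non-degenerate minimum at $x_0$. Lemma 3, applied to $F=V$ on a small ball, shows that $V$ is a potential. \qed

{\bf The remainder of the proof of Proposition 3}

Let $n=k=2$ and $\kappa=\cos^2\theta$, with $0<\theta<\pi/2$. Put $\lambda=e^{2\ii\theta}$.

{\em Step 1: the linear part.} Put $a=\ell_2(c_1)$ and $b=\ell_1(c_2)$, so that $ab=\kappa$. Exchanging the names $2$ and $2'$ if necessary, we have $a,b>0$. The form
$$Q=b(\ell_2-a\ell_1)^2+a(1-\kappa)\ell_1^2=a(\ell_1-b\ell_2)^2+b(1-\kappa)\ell_2^2$$
is positive definite, and its two expressions show that it is invariant under $R_1$ and $R_2$. Let $\|x\|^2=Q(x)$. In this metric, $R_i$ is the orthogonal reflection in $L_i$ and $\ell_i=\langle c_i,\cdot\rangle/\|c_i\|^2$. So the two lines meet at angle $\theta$.

Choose a linear complex coordinate $z$ with $|z|=\|x\|$, $R_1z=\bar z$ and $R_2z=\lambda\bar z$. Then replace $z$ by $(z+\overline{z\circ\sigma_1})/2$, a change tangent to the identity. We now have
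$$\sigma_1(z)=\bar z,\qquad T(z)=\lambda z+O(|z|^2),\qquad T\sigma_1T=\sigma_1.$$

{\em Step 2: a normal form.} Suppose that $\lambda^j\neq1$ for $1\leq j\leq2s+2$. We show that an analytic change of coordinate, tangent to the identity and keeping $\sigma_1(z)=\bar z$, gives
\begin{equation}\label{normal}
T(z)=z\exp\Big(\ii\big(2\theta+\beta_1|z|^2+\cdots+\beta_s|z|^{2s}\big)\Big)+O(|z|^{2s+2}),
\end{equation}
with real $\beta_j$. This normal form is classical (compare Moser and Webster, 1983, and Sevryuk, 1986), and its proof is short.

Assume inductively that $T=T_0+P+O(|z|^{\nu+1})$, where $2\leq\nu\leq2s+1$, the map $T_0$ has the exponential form in (\ref{normal}), and
$$P(z)=\lambda\sum_{j+l=\nu}p_{jl}z^j\bar z^l.$$
Both $\sigma_2(z)=T(\bar z)$ and $z\mapsto T_0(\bar z)$ are involutions. The terms of degree $\nu$ in $\sigma_2\circ\sigma_2$ therefore give $\lambda\overline{P(\bar z)}+P(\bar\lambda z)=0$. That is,
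$$\bar p_{jl}=-\lambda^{-m}p_{jl},\qquad\text{where } m=j-l-1,\quad|m|\leq\nu+1.$$
For $m\neq0$, it follows that $h_{jl}=p_{jl}/(\lambda^m-1)$ is real. So $h(z)=z+\sum_{m\neq0}h_{jl}z^j\bar z^l$ commutes with conjugation, and passing to $h^{-1}Th$ removes these terms of $P$. For $m=0$, the coefficient $p_{jl}$ is purely imaginary, and the term is absorbed into $T_0$ by setting $\ii\beta_l=p_{jl}$. This completes the induction.

{\em Step 3: traps from invariant curves.} Suppose that (\ref{normal}) holds and that $\beta_s$ is its first non-zero coefficient. Fix a small $\eta>0$. For small $r>0$, put
$$z=rI^{1/(2s)}e^{\ii\vartheta},\qquad 1\leq I\leq1+\eta.$$
In these variables $\sigma_1$ becomes $J$, and $T$ takes the form in Fact 1 with $\alpha=2\theta$ and $\delta=\beta_sr^{2s}$. The remainder in (\ref{normal}) is a convergent power series in $z,\bar z$. Hence $f$ and $g$ are $O(r^{2s+1})=o(|\delta|)$ on a fixed complex neighbourhood of the annulus.

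For every sufficiently small $r$, Fact 1 therefore gives a $T$-invariant curve
$$\Gamma_r=\{z:|z|=r\rho_r(\arg z)\},\qquad\|\rho_r-1\|_{C^2}=O(\eta),$$
with a constant independent of $r$. Every orbit on $\Gamma_r$ is dense in it. The curve $\sigma_1(\Gamma_r)$ is also $T$-invariant, and it meets $\Gamma_r$ on the real axis. So the two curves coincide. Thus $\sigma_1$ and $\sigma_2=T\sigma_1$ both preserve $\Gamma_r$, and hence the closed disc $D_r$ which it bounds.

Let $F(z)=|z|^2/\rho_r(\arg z)^2$, so that $D_r=\{F\leq r^2\}$. This function is $C^1$, and it is $C^2$ away from $0$. If $\eta$ is small, then $D^2F\geq\mathrm{Id}$ and $|\nabla F|\leq3|z|$. These bounds do not depend on $r$, so $D_r$ lies in the neighbourhood $U_1$ of Lemma 3 when $r$ is small. If $y\in D_r$ and $x\succ y$, then for some $i$,
$$F(x)<\max\{F(y),F(\sigma_i(y))\}\leq r^2.$$
So $D_r$ is a trap, and $x_0$ is stable.

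For all small $r$, the trap $D_r$ lies between two $\|\cdot\|$-balls of radii $(1\pm O(\eta))r$. Since $\eta$ can be arbitrarily small, this also gives the estimate at the end of the Proposition.

{\em Step 4: proof of $(ii)$.} If $\theta$ is Diophantine, Step 2 can be continued to all orders.

Case 1: some $\beta_s$ is non-zero. Then Step 3 applies.

Case 2: all the $\beta_s$ vanish. Treating $z$ and $\bar z$ as independent variables, we obtain a formally linearizable holomorphic germ. By Fact 2 it has holomorphic linearizing coordinates $h_1,h_2$ tangent to $z,\bar z$. On the real plane, $V_0=\mathrm{Re}(h_1h_2)$ is analytic and $T$-invariant, with quadratic part $\|x\|^2$.

Since $\sigma_1T=T^{-1}\sigma_1$, the function $V=(V_0+V_0\circ\sigma_1)/2$ is invariant under $T$ and $\sigma_1$, and hence under $\sigma_2$. By Lemma 3 it is a potential. Stability and the estimate follow from $V=\|x\|^2+O(\|x\|^3)$.

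{\em Step 5: proof of $(iii)$.} If $\kappa\notin\{1/4,1/2\}$, then $\lambda^j\neq1$ for $1\leq j\leq4$, so $\beta_1$ is defined. By Step 3, it suffices to show that the conditions $\kappa\notin\{1/4,1/2\}$ and $\beta_1\neq0$ are open and dense.

The derivatives of the pay-offs at $x_0$ up to order four determine, continuously, those of $w$ up to order three (for a fixed choice of the sign of $w$). They therefore determine $\kappa$ and $\beta_1$ continuously. This gives openness.

For density, use $Q$-orthonormal coordinates with $L_1$ as the first axis. Compose $u_1$ and $u_{1'}$ with the shear $(x_1,x_2)\mapsto(x_1,x_2-\tau x_1)$. This leaves $\ell_1$ unchanged and moves $c_1$ along $H_1$. As $\ell_2$ does not vanish on $H_1$, it changes $\kappa$ by a non-zero multiple of $\tau$. So the two exceptional values can be avoided.

Next, starting from such a profile, use the shear $(x_1,x_2)\mapsto(x_1,x_2-\tau x_1^3)$ in the same way. In the coordinate $x_1+\ii x_2$, this adds $2\ii\tau x_1^3+O(|x|^4)$ to $\sigma_1$, and hence $-2\ii\lambda\tau x_1^3+O(|x|^4)$ to $T$. The coefficient of $z^2\bar z$ in $x_1^3$ is $3/8$, so $\beta_1$ changes by $-3\tau/4$. For small $\tau$, both perturbations preserve the assumptions of Section 2. \qed

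{\bf Proof of Proposition 4}

Put $\alpha=2\theta$ and $\lambda=e^{\ii\alpha}$. Here $\sigma_1(x_1,x_2)=(x_1,2\varepsilon x_1^2-x_2)$, and $\sigma_2$ is the orthogonal reflection in the line $\re p$. Thus
\begin{equation}\label{henon}
T(x_1+\ii x_2)=\lambda\big(x_1+\ii(x_2-2\varepsilon x_1^2)\big),
\end{equation}
which is, after rescaling, the quadratic map of H\'enon (1969). The first coordinates $\xi_j$ of the points $T^j(x)$ satisfy
\begin{equation}\label{rec}
\xi_{j+1}+\xi_{j-1}=2\xi_j\cos\alpha+b\,\xi_j^2,\qquad b=2\varepsilon\sin\alpha\neq0.
\end{equation}
They determine $x$, since $\xi_0=x_1$ and $\xi_{-1}=x_1\cos\alpha+x_2\sin\alpha$.

{\em Step 1: stability.} Let $\kappa\notin\{1/4,3/8,1/2\}$, and let $z=re^{\ii\vartheta}$ be the coordinate in (\ref{normal}) with $s=1$. Since $x_1$ is invariant under $\sigma_1$, it has an expansion
$$x_1=r\cos\vartheta+r^2(B_0+B_2\cos2\vartheta)+O(r^3).$$
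Substitute this and (\ref{normal}) into (\ref{rec}). The terms of order $r^2$ give
$$B_0=\frac{b}{4(1-\cos\alpha)},\qquad B_2=\frac{b}{4(\cos2\alpha-\cos\alpha)}.$$
In the coefficient of $r^3\cos\vartheta$, the cubic part of $x_1$ cancels, leaving $-2\beta_1\sin\alpha=b(2B_0+B_2)$. Since $\cos\alpha=2\kappa-1$,
$$\beta_1=-\frac{\varepsilon^2\cot\theta}{2}\cdot\frac{8\kappa-3}{4\kappa-1}\neq0.$$
So Step 3 of the previous proof applies, and $x_0$ is stable.

{\em Step 2: periodic points.} For each $m\geq1$, the map $T^m$ has only finitely many fixed points. This is well known (Friedland and Milnor, 1989) and can be seen directly. Read (\ref{rec}) with indices modulo $m$. On its solution set, each $\xi_j^2$ equals a linear function. So every polynomial agrees on that set with a combination of the $2^m$ square-free monomials. By polynomial interpolation, the set has at most $2^m$ points.

{\em Step 3: cycles.} Take $r$ small, and consider the invariant annulus between $\Gamma_{r/2}$ and $\Gamma_r$. Its boundary curves have rotation angles $\alpha+\beta_1r^2I_0'/4$ and $\alpha+\beta_1r^2I_0$, with $I_0,I_0'$ near $1$. These angles differ.

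After rescaling, both curves are $C^1$-close to circles. So for all small $|\tau|$, the half-line $\{x_1=\tau,\ x_2>0\}$ meets the annulus in a segment $\Sigma_\tau$ joining the two curves. On this segment $x_2>|\varepsilon|\tau^2$.

Lift $T$ to the universal cover of the annulus. Each lift of $\Sigma_\tau$ separates the cover and lies in an angular interval of length $\pi$. Under iteration, the angular gap between the images of its two ends tends to infinity, uniformly in $\tau$. Hence there is a single $m\geq1$ such that $T^m(\Sigma_\tau)$ meets $\Sigma_\tau$ for all small $|\tau|$.

By Step 2, we can choose $\tau$ so that $\Sigma_\tau$ contains no fixed point of $T^m$. Then $\Sigma_\tau$ contains two distinct points of the same $T$-orbit. Call the lower one $y$ and the upper one $y'$. By (\ref{example}), voters $1$, $1'$ and $2'$ strictly prefer $y$, so $y\succ y'$.

The set $B=\{y\}\cup A(y)$ is a trap contained in $D_r$. By Lemma 2, its closure is invariant under $\sigma_1$ and $\sigma_2$, and so contains $y'$. Since $\succ$ is open, $y$ dominates some point of $B$. Therefore $y\in A(y)$, and the resulting cycle lies in $D_r$. As $r$ is arbitrarily small, $(i)$ follows.

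{\em Step 4: a third issue.} In the situation of $(ii)$, the origin still maximizes each pair's total pay-off. The new hyperplanes and lines are $H_i\times\re$ and $L_i\times\{0\}$, so the origin is a regular core point. The cycles of Step 3 remain cycles in the plane $x_3=0$. Hence there is no potential, and by Proposition 2 the origin is not stable.

{\em Step 5: the angle $\pi/3$.} This is the third-order resonance of Levi-Civita (1901). Put $z=x_1+\ii x_2$. Since $\lambda$ is a primitive cube root of unity, (\ref{henon}) gives
$$T^3(z)=z+\gamma\bar z^2+O(|z|^3),\qquad\gamma=-3\ii\varepsilon/2.$$
For $\Psi(z)=\mathrm{Re}(\bar\gamma z^3)$, it follows that on a small disc,
$$\Psi(T^3z)-\Psi(z)=3|\gamma|^2|z|^4+O(|z|^5)\geq|\gamma|^2|z|^4.$$
If $x_0$ were stable, Lemma 2 would give a forward $T^3$-orbit which stays in this disc and starts at a point with $\Psi>0$. Along it $\Psi$ increases, so $|z|$ is bounded away from zero. Then $\Psi$ tends to infinity, which is impossible on a bounded set. \qed

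\section{Some concluding remarks}

With four voters and two issues, a regular core point is a transversal crossing of two contract curves. It therefore persists, slightly displaced, under every $C^2$-small change of the pay-offs. So the stability in Proposition 3$(iii)$ rests on no exact symmetry among the voters: both the core point and its stability survive all $C^4$-small analytic perturbations.

Two planar cases are not completely settled here. With six or more voters, we have shown that (\ref{common}) is necessary, but have not determined when it is sufficient. With four voters, we have no complete criterion when $\kappa=0$ or when the angle $\theta$ is not Diophantine. Propositions $0$ and 4$(iii)$ show that $\kappa$ alone cannot decide all of those cases.

\section*{References}

\begin{description}

\item Bhattacharya, A., Ciardiello, F. (2026). On accessibility of the core in mutidimensional spatial majority voting situations. arXiv:2609.10029.

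\item Chow, W.-L. (1939). \"Uber Systeme von linearen partiellen Differentialgleichungen erster Ordnung. Mathematische Annalen, 117: 98-105.

\item Cohen, L. (1979). Cyclic sets in multidimensional voting models. Journal of Economic Theory, 20: 1-12.

\item Cohen, L., Matthews, S. (1980). Constrained Plott equilibria, directional equilibria and global cycling sets. Review of Economic Studies, 47: 975-986.

\item Davis, O. A., DeGroot, M. H., Hinich, M. J. (1972). Social preference orderings and majority rule. Econometrica, 40: 147-157.

\item Duggan, J. (2018). Necessary gradient restrictions at the core of a voting rule. Journal of Mathematical Economics, 79: 1-9.

\item Feld, S. L., Grofman, B., Miller, N. R. (1989). Limits on agenda control in spatial voting games. Mathematical and Computer Modelling, 12: 405-416.

\item Friedland, S., Milnor, J. (1989). Dynamical properties of plane polynomial automorphisms. Ergodic Theory and Dynamical Systems, 9: 67-99.

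\item Grandmont, J.-M. (1978). Intermediate preferences and the majority rule. Econometrica, 46: 317-330.

\item H\'enon, M. (1969). Numerical study of quadratic area-preserving mappings. Quarterly of Applied Mathematics, 27: 291-312.

\item Levi-Civita, T. (1901). Sopra alcuni criteri di instabilit\`a. Annali di Matematica Pura ed Applicata (3), 5: 221-307.

\item Liu, B. (2005). Invariant curves of quasi-periodic reversible mappings. Nonlinearity, 18: 685-701.

\item McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. Journal of Economic Theory, 12: 472-482.

\item McKelvey, R. D. (1979). General conditions for global intransitivities in formal voting models. Econometrica, 47: 1085-1112.

\item Miller, N. R., Grofman, B., Feld, S. L. (1989). The geometry of majority rule. Journal of Theoretical Politics, 1: 379-406.

\item Moser, J. (1973). Stable and Random Motions in Dynamical Systems. Princeton University Press.

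\item Moser, J., Webster, S. M. (1983). Normal forms for real surfaces in $\mathbb C^2$ near complex tangents and hyperbolic surface transformations. Acta Mathematica, 150: 255-296.

\item Plott, C. R. (1967). A notion of equilibrium and its possibility under majority rule. American Economic Review, 57: 787-806.

\item Raissy, J. (2009). Brjuno conditions for linearization in presence of resonances. arXiv:0911.4341.

\item R\"ussmann, H. (2002). Stability of elliptic fixed points of analytic area-preserving mappings under the Bruno condition. Ergodic Theory and Dynamical Systems, 22: 1551-1573.

\item Schofield, N. (1978). Instability of simple dynamic games. Review of Economic Studies, 45: 575-594.

\item Sevryuk, M. B. (1986). Reversible Systems. Lecture Notes in Mathematics 1211, Springer.

\end{description}

\end{document}
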